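# The Optimal Exponent for Weighted ℓ¹ Approximations of the Functional LASSO Penalty on Smooth Coefficient Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The S-LASSO estimator for function-on-function regression is computed by replacing the $L^1$ norm of the coefficient function with a weighted sum of the absolute values of its $N$ B-spline coefficients. We determine how accurate a replacement of this kind can be. For functions with bounded second derivatives and comparable mesh widths in the two variables, the worst-case B-spline error has exact order $N^{-1}$. No basis that spans the affine functions improves this order if, like the B-spline rule, the weighted sum never underestimates the norm. Without that requirement the error is still at least of order $N^{-5/4}$, whatever $N$ linear functionals are used. Our main result is an explicit penalty, supported on a grid bent at several scales, with error $O(N^{-5/4+\varepsilon})$ for any prescribed $\varepsilon>0$. This bound is uniform over all functions with bounded derivatives up to order four, including locally sparse ones. Two bounded derivatives suffice if the zeros are uniformly non-degenerate. The optimal exponent on both classes is therefore $5/4$.

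## 1. Introduction

In the function-on-function linear regression model, a response curve depends on a predictor curve through

$$Y_i(t)=\int_0^1X_i(s)\beta(s,t)\,ds+\varepsilon_i(t),\qquad t\in[0,1],\quad i=1,\dots,n.$$

The coefficient function $\beta$ is a surface on $D=[0,1]^2$, and the region where it vanishes is often of direct interest. Estimators that can vanish on whole regions were developed for scalar responses by James et al. (2009), Zhou et al. (2013) and Lin et al. (2017), and for functional responses by Centofanti et al. (2022) and Bernardi et al. (2021).

The S-LASSO estimator of Centofanti et al. (2022) combines two roughness penalties with the *functional LASSO penalty* (FLP) $\|f\|_1=\int_D|f|$. Standard $\ell^1$ solvers cannot handle this integral. Those authors therefore replace it with a weighted $\ell^1$ norm of tensor-product B-spline coefficients. Their Theorem 1 states that the replacement never falls below the FLP, and exceeds it by $O(M_1^{-1})+O(M_2^{-1})$ when $M_1$ and $M_2$ interior knots are used. For $N$ coefficients and $M_1\asymp M_2$, this is $O(N^{-1/2})$. They also remark that smoother functions should give faster convergence.

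We ask how far this theorem can be improved, either by assuming more smoothness or by changing the basis and the weights. The table gives the answer for functions with bounded derivatives up to order four.

| Approximation with $N$ terms | Order of the worst-case error |
|---|---|
| B-spline rule with $M_1\asymp M_2$ | $N^{-1}$ |
| Best rule that never underestimates, in a basis spanning the affine functions | $N^{-1}$ |
| Best rule of any kind | $N^{-5/4+o(1)}$ |

The closest earlier work concerns finite-dimensional spaces, where the problem is that of approximating a zonoid by a zonotope. For $(d+1)$-dimensional subspaces of $L^1$, the best rate valid for every subspace is $N^{-1/2-3/(2d)}$. The lower bound is due to Bourgain et al. (1989). The upper bound was obtained through the work of Bourgain and Lindenstrauss (1988), Matoušek (1996) and Siegel (2023). It gives $N^{-5/4}$ for affine functions on $D$, but its exponent decreases to $1/2$ as the dimension grows.

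For infinite-dimensional classes and point evaluations, the problem is the sampling discretization of integral norms studied by Temlyakov (2018) and Kosov and Temlyakov (2023). The general entropy bounds in that literature give no rate faster than $N^{-1/2}$. High-order cubature results do not apply either, because $|f|$ has a kink along an unknown curve.

Our main contribution is a construction showing that the exponent of the three-dimensional affine problem is attained on an entire smoothness ball. We know of no earlier determination of the exponent for such a class. The matching lower bound adapts the argument of Bourgain et al. (1989), and we claim no novelty for that method.

Section 2 gives the exact order of the B-spline rule and defines the new penalty. Section 3 states the lower bounds and the main theorem, and Section 4 concludes. All proofs are in the Supplementary Material.

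## 2. Methodology

For $p\ge2$, put $p'=\lceil p\rceil-1$. Let $\|f\|_{C^p}$ be the largest of the sup norms of the partial derivatives of order at most $p'$ and the $(p-p')$-Hölder constants of those of order $p'$. For integer $p$, finiteness of this norm means that the weak derivatives up to order $p$ are bounded. The unit ball on $D$ is denoted by $\mathcal F_p$.

An *$N$-term penalty* is a map

$$P(f)=\sum_{j=1}^Nw_j|L_jf|,$$

where $w_j\ge0$ and the $L_j$ are arbitrary linear functionals, such as basis coefficients or point values. For a class $\mathcal F$, define

$$\operatorname{err}(P,\mathcal F)=\sup_{f\in\mathcal F}\big|P(f)-\|f\|_1\big|,\qquad E_N(\mathcal F)=\inf_P\operatorname{err}(P,\mathcal F),$$

where the infimum is over all $N$-term penalties. Let $\mathcal A$ be the set of affine functions with $\|f\|_{C^2}=1$. It is contained in every $\mathcal F_p$.

### 2.1. The B-spline penalty

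Let $\{\psi_i\}$ be the B-splines of order $k\ge2$ on $[0,1]$, with evenly spaced interior knots and $k$-fold end knots. There are dual functionals $L_i$ satisfying

$$L_i\psi_j=\mathbf 1\{i=j\},\qquad |L_iF|\le C_k\sup_{\operatorname{supp}\psi_i}|F|$$

(Schumaker, 2007, Chapter 4). Take two such systems, with orders $k_1,k_2$ and $M_1,M_2\ge1$ interior knots, and set

$$P_{BS}(f)=\sum_{i,j}\|\psi_i^s\|_1\,\|\psi_j^t\|_1\,\big|(L_i^s\otimes L_j^t)f\big| .$$

On the spline space, this is exactly the penalty of Centofanti et al. (2022).

**Theorem 1.** *(a) There is a constant $C=C(k_1,k_2)$ such that*

$$\big|P_{BS}(f)-\|f\|_1\big|\le C\,(M_1^{-2}+M_2^{-2})\,\|f\|_{C^2}.$$

*(b) Every penalty of tensor-product form $P(f)=\sum_{i\le N_1,\,j\le N_2}w_{ij}|(L_i\otimes L_j')f|$ satisfies*

$$\operatorname{err}(P,\mathcal A)\ge\tfrac18\big(\min(N_1,N_2)+1\big)^{-2}.$$

Thus the B-spline rule is of second order. Neither more smoothness nor a higher spline order improves its worst case. This elementary result is the benchmark for what follows.

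### 2.2. The warped-grid penalty

Fix an integer $J\ge1$. For a large integer $M$, put

$$\delta=M^{-1/2},\qquad R=\delta^{-1/(J+1)},\qquad B=\log M,\qquad \rho=M^{-5/6}.$$

Define $W(x)=x(x-1)/2$ on $[0,1]$, and extend it by $W(x+1)=-W(x)$. Then $W'$ is a triangular wave, and $W''$ equals $+1$ and $-1$ on alternate unit intervals. With $u_i=(\cos\frac{\pi i}{2J},\sin\frac{\pi i}{2J})$, let

$$\Phi_j(z)=z+\sum_{i=1}^jB^iR^{-2i}\,W(R^iu_i\cdot z)\,u_i,\qquad \Phi=\Phi_J*\eta_\delta . \tag{1}$$

Here $\eta$ is a fixed smooth even probability density supported in the unit disc, and $\eta_\delta=\delta^{-2}\eta(\cdot/\delta)$. The Jacobian matrix of $\Phi$ is within $O(B/R)$ of the identity, so $\Phi$ is a diffeomorphism of $\mathbb R^2$ for large $M$. The *warped grid* consists of the points

$$z_l=\Phi^{-1}(l/M),\qquad l\in\mathbb Z^2 .$$

Three auxiliary objects are needed.

- A smooth cutoff $0\le\chi\le1$ equals one on $[2\delta,1-2\delta]^2$, vanishes outside $[\delta,1-\delta]^2$, and has $i$-th derivatives of size $O(\delta^{-i})$.
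- A local average of $f$ is defined by $f_\rho=f*(K_\rho\otimes K_\rho)$, with $K_\rho=\rho^{-1}K(\cdot/\rho)$. The fixed smooth kernel $K$ is supported in $[-1,1]$, has integral one, and has zero first and second moments. On the support of $\chi$, this average uses only values of $f$ in $D$.
- The bilinear hat functions $\psi_y$ are indexed by the nodes $y$ of the square grid on $D$ with mesh width $1/\lceil M^{5/4}\rceil$.

The *warped-grid penalty* is

$$P_W(f)=\sum_{l}\frac{\chi(z_l)}{M^2\det\nabla\Phi(z_l)}\,|f_\rho(z_l)|+\sum_y\Big(\int_D(1-\chi)\psi_y\Big)|f(y)| . \tag{2}$$

The first sum has $O(M^2)$ non-zero weights. The second involves only a boundary strip and has $O(\delta M^{5/2})=O(M^2)$ non-zero weights.

**Remark 1.** The idea behind (1) is as follows. A grid rule is inaccurate when the zero curve of $f$ runs along a row of nodes, because the local errors then have the same sign. Bending the grid once does not help, since a smooth curve can follow the bend. In (1), each scale bends the rows much more sharply than all coarser scales together. A curve of nearly constant curvature can therefore match at most one scale. A single bend also leaves rows in certain directions almost straight, which is why the direction $u_i$ changes with the scale.

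The use of Poisson summation and curvature is classical in lattice point problems, and Beck (1988) used locally varying lattices for the discrepancy of convex sets. The multiscale perturbation is a Takagi-type construction. It is motivated by the facts that rough functions can agree with smoother ones only on small sets (Kahane and Katznelson, 2009), and that rough phases can improve oscillatory integrals (Catellier and Gubinelli, 2016). No result of these three papers is used below.

## 3. Theoretical Properties of the Approximations

We consider two alternative regularity conditions.

**C.1.** $\|f\|_{C^4}\le1$.

**C.2.** $\|f\|_{C^2}\le1$ and $|f|+|\nabla f|\ge\gamma$ on $D$, for a fixed $\gamma\in(0,1/2]$.

Condition C.1 defines $\mathcal F_4$. It places no restriction on the zero set, so it covers locally sparse functions. Condition C.2 requires less smoothness but excludes degenerate zeros, and we denote its class by $\mathcal G_\gamma$. An affine function satisfies $\sup_D|f|\le|f(z)|+\sqrt2|\nabla f|$ for every $z\in D$, so $\mathcal A\subset\mathcal G_\gamma$.

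The first result shows that never underestimating the FLP limits the rate to $N^{-1}$, whatever the basis.

**Theorem 2.** *Let $\psi_1,\dots,\psi_N\in L^1(D)$ be linearly independent, with span containing the affine functions. Suppose that $P(\sum c_j\psi_j)=\sum w_j|c_j|$ satisfies $P(f)\ge\|f\|_1$ on this span. Then*

$$\operatorname{err}(P,\mathcal A)\ge2^{-14}N^{-1}.$$

The basis need not be local, non-negative or of product form. The next result applies to all penalties.

**Theorem 3.** *There are constants $c>0$ and $c_p>0$ such that, for all $N\ge1$ and $p\ge2$,*

$$\text{(a)}\quad E_N(\mathcal A)\ge cN^{-5/4},\qquad\qquad\text{(b)}\quad E_N(\mathcal F_p)\ge c_pN^{-p/2}.$$

Our main theorem shows that the exponent in (a) is attained on the much larger classes defined by C.1 and C.2.

**Theorem 4.** *There are constants $C$ and $M_0$, depending only on $J$, $\gamma$ and the fixed auxiliary functions, such that for $M\ge M_0$ every $f$ satisfying C.1 or C.2 obeys*

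$$\big|P_W(f)-\|f\|_1\big|\le C(\log M)^C\,M^{-5/2+2/(J+1)} .$$

Taking $J$ large and $M$ a small multiple of $\sqrt N$, and combining Theorems 1, 3 and 4, gives the following.

**Corollary 1.** *Let $\mathcal F=\mathcal F_p$ with $p\ge4$, or $\mathcal F=\mathcal G_\gamma$. For every $\varepsilon>0$ and all $N\ge1$,*

$$cN^{-5/4}\le E_N(\mathcal F)\le C_{\mathcal F,\varepsilon}\,N^{-5/4+\varepsilon}.$$

*In contrast, $E_N(\mathcal F_2)\asymp N^{-1}$.*

The last statement shows that non-degeneracy cannot be dropped from C.2.

**Remark 2.** Under C.1, we have $|f_\rho-f|=O(\rho^3)=O(M^{-5/2})$ on the support of $\chi$, and the weights in (2) have a bounded sum. Theorem 4 therefore remains true under C.1 with $f(z_l)$ in place of $f_\rho(z_l)$. The penalty is then a weighted $\ell^1$ norm of point values, which are the coefficients in any cardinal basis for the nodes. In particular, $5/4$ is also the optimal exponent for weighted sampling discretization of the $L^1$ norm on $\mathcal F_4$.

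**Remark 3.** These errors control the effect of the approximation on a constrained fit. Let $\hat\beta$ and $\tilde\beta$ minimize the S-LASSO criterion over the same convex subset of $r\mathcal F_4$, with penalties $\lambda_L\|\cdot\|_1$ and $\lambda_LP$ respectively. In either criterion, the value at the other minimizer exceeds the minimum by at least the squared distance between the two fits. Adding the two inequalities gives

$$\sum_{i=1}^n\Big\|\int_0^1X_i(s)(\hat\beta-\tilde\beta)(s,\cdot)\,ds\Big\|_{L^2}^2\le\lambda_L\,r\operatorname{err}(P,\mathcal F_4).$$

## 4. Conclusion

For functions with bounded second derivatives, the approximation theorem behind the S-LASSO improves from $N^{-1/2}$ to $N^{-1}$. This order cannot be improved by a tensor-product rule, or by a rule that never underestimates in a basis spanning the affine functions. Once both features are given up, the optimal exponent under C.1 or C.2 is $5/4$, and further smoothness does not raise it.

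These are asymptotic statements about the penalty. We do not claim that $P_W$ is preferable at practical grid sizes, or that it lowers statistical risk.

Two questions remain open. The first is whether the factor $N^\varepsilon$ can be removed. The second is how much smoothness the full ball $\mathcal F_p$ needs in order to have exponent $5/4$. Theorems 3 and 4 place that threshold between $5/2$ and $4$.

## Supplementary Material

### A. Proof of Theorem 1

**Lemma 1.** *Let $m\ge1$, and let $F$ have a Lipschitz $m$-th derivative on a bounded interval $I$. For every finite set $Z$ of zeros of $F$,*

$$\sum_{x\in Z}|F^{(m)}(x)|\le m\|F^{(m)}\|_\infty+(m+1)\,|I|\operatorname{Lip}(F^{(m)}).$$

*Proof.* Split $Z$ into consecutive blocks of $m+1$ points, with at most $m$ points left over. By Rolle's theorem, the convex hull $I'$ of a block contains a zero of $F^{(m)}$. The block therefore contributes at most $(m+1)|I'|\operatorname{Lip}(F^{(m)})$. The hulls are disjoint. ∎

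*Proof of Theorem 1(a).* Consider one variable first, with mesh width $h$. Let $\xi_i=L_i(x\mapsto x)\in\operatorname{supp}\psi_i$ be the Greville points. The Schoenberg operator $VF=\sum_iF(\xi_i)\psi_i$ reproduces affine functions. Hence $V(\cdot-a)_+-(\cdot-a)_+$ vanishes at distance more than $kh$ from $a$. It is bounded by $kh$, so its $L^1$ norm is at most $2k^2h^2$.

If $F$ has only simple zeros, then

$$|F|''=\operatorname{sign}(F)F''+2\sum_{F(x)=0}|F'(x)|\,\delta_x,$$

where $\delta_x$ is the point mass at $x$. By Lemma 1, this measure has total mass at most $C\|F\|_{C^2}$. Write $|F|$ as an affine function plus the integral of $(\cdot-a)_+$ against this measure. It follows that

$$\big\|V|F|-|F|\big\|_1\le Ch^2\|F\|_{C^2}.$$

For general $F$, apply this to $F-c$ and let $c\to0$ through regular values of $F$.

In two variables, use $V_sV_t-\mathrm{Id}=V_s(V_t-\mathrm{Id})+(V_s-\mathrm{Id})$ and $\sum_i\|\psi^s_i\|_1=1$ to obtain

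$$\big\|V_sV_t|f|-|f|\big\|_1\le C(h_1^2+h_2^2)\|f\|_{C^2}. \tag{3}$$

The functional $L_i$ agrees with evaluation at $\xi_i$ on affine functions. Taylor's formula, applied in one variable at a time, therefore gives

$$\big|(L_i^s\otimes L_j^t)f-f(\xi_i^s,\xi_j^t)\big|\le C(h_1^2+h_2^2)\|f\|_{C^2}.$$

The weights of $P_{BS}$ sum to one, so the same bound holds for $\big|P_{BS}(f)-\int_DV_sV_t|f|\big|$. Together with (3), this proves (a). ∎

*Proof of Theorem 1(b).* For $f_a(s,t)=s-a$ with $a\in[0,1]$, we have $f_a\in\mathcal A$ and $\|f_a\|_1=a^2-a+1/2$. The map $a\mapsto P(f_a)$ is piecewise affine with at most $N_1$ breakpoints. It is thus affine on some interval of length $r\ge1/(N_1+1)$. On that interval, the second difference of the error with step $r/2$ has modulus $r^2/2$. The error is therefore at least $r^2/8$ at one of the three points. The same argument applies to $t-a$. ∎

### B. Proofs of the lower bounds

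*Proof of Theorem 2.* Taking $f=\psi_j$ shows that $w_j\ge\|\psi_j\|_1$. Write $c_j(f)$ for the coefficients of $f$. For almost every $z$ and all affine $f$,

$$d_z(f):=\sum_j|c_j(f)\psi_j(z)|-|f(z)|\ge0,\qquad\text{and}\qquad P(f)-\|f\|_1\ge\int_Dd_z(f)\,dz .$$

If $P(1)-1\ge1/8$, there is nothing to prove. Otherwise, the set where $d_z(1)>1/2$ has area at most $1/4$.

For each $j$ with $c_j(1)\ne0$, put

$$m_j(z)=|c_j(1)\psi_j(z)|,\qquad (s_j,t_j)=\big(c_j(s),c_j(t)\big)/c_j(1).$$

Let $r=1/(4\sqrt N)$. The squares of side $2r$ centred at the points $(s_j,t_j)$ have total area at most $1/4$. So there is a set of area at least $1/2$ on which $z=(s_0,t_0)$ lies in none of these squares and $\sum_jm_j(z)\le3/2$.

For such $z$, the index sets $\{j:|s_j-s_0|<r\}$ and $\{j:|t_j-t_0|<r\}$ are disjoint. After exchanging the coordinates if necessary, we obtain a set of area at least $1/4$ on which

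$$\sum_{j:\,|s_j-s_0|<r}m_j(z)\le3/4 .$$

Fix $z$ in this set. The function

$$A(a)=d_z(s-a)=\sum_jm_j(z)|s_j-a|+\text{const}-|s_0-a|$$

is non-negative on $\mathbb R$. The second difference of $a\mapsto|x-a|$ with step $r/2$ is $(r-2|x-a|)_+$. Hence, for $|a-s_0|\le r/16$,

$$-2A(a)\le A(a+r/2)+A(a-r/2)-2A(a)\le\tfrac34r-\tfrac78r=-\tfrac r8 .$$

Thus $A(a)\ge r/16$ on a subset of $[0,1]$ of length at least $r/16$. Integrating over $z$ and $a$ gives

$$\int_0^1\big(P(s-a)-\|s-a\|_1\big)\,da\ge\tfrac14(r/16)^2=2^{-14}N^{-1}.\qquad∎$$

*Proof of Theorem 3(a).* We follow the spherical harmonic method of Bourgain et al. (1989). For $a$ in the unit sphere $S^2$, let $f_a(s,t)=a\cdot(1,s,t)$, so that $0<\|f_a\|_{C^2}\le\sqrt3$. Each $L_jf_a$ is linear in $a$. Therefore

$$e(a):=\|f_a\|_1-P(f_a)=\int_{S^2}|a\cdot v|\,d(\mu_0-\mu_P)(v).$$

Here $\mu_P$ is supported on at most $N$ points. The measure $\mu_0$ is the image of $|(1,s,t)|\,ds\,dt$ under radial projection, so it has a bounded density and mass at least one.

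Let $Z$ consist of the atoms of $\mu_P$ and their antipodes. Convolve the indicator of $\{\operatorname{dist}(\cdot,Z)>r\}$ with a smooth zonal probability kernel of radius $r$. This gives an even function $0\le q\le1$ that vanishes on $Z$, equals one at distance more than $2r$ from $Z$, and has $i$-th derivatives of size $O(r^{-i})$. For $r=c_0N^{-1/2}$ with $c_0$ small,

$$\int q\,d(\mu_0-\mu_P)\ge1-CNr^2\ge\tfrac12 .$$

Interpolation between $L^2$ and $H^3$ gives $\|q\|_{H^{5/2}}\le Cr^{-5/2}$.

By the Funk–Hecke formula, the integral operator with kernel $|a\cdot v|$ multiplies spherical harmonics of even degree $m$ by

$$2\pi\int_{-1}^1|x|\,\mathsf P_m(x)\,dx=-\frac{4\pi\,\mathsf P_m(0)}{(m-1)(m+2)},$$

where $\mathsf P_m$ is the Legendre polynomial. The modulus of this number is of exact order $(1+m)^{-5/2}$. Hence $q(v)=\int|a\cdot v|\,u(a)\,da$ for some $u$ with $\|u\|_2\le CN^{5/4}$. Fubini's theorem gives

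$$\tfrac12\le\int u(a)e(a)\,da\le CN^{5/4}\sup|e| .$$

Normalizing $f_a$ completes the proof. ∎

*Proof of Theorem 3(b).* This is the standard bump argument. Divide $D$ into $m^2$ equal squares, with $m=\lceil\sqrt{2N}\rceil$. Place in each square a rescaled copy $b_i$ of a fixed smooth bump, of height $c_pm^{-p}$. For small $c_p$, every $f=\sum x_ib_i$ with $|x_i|\le1$ lies in $\mathcal F_p$.

Consider the polytope of those $x\in[-1,1]^{m^2}$ for which $L_1f=\dots=L_Nf=0$. An extreme point has at least $m^2-N\ge m^2/2$ coordinates equal to $\pm1$. The corresponding function has $P(f)=0$ and $\|f\|_1\ge c_p'm^{-p}$. ∎

### C. Proof of Theorem 4

Throughout, $M$ is large. We write $a\lesssim b$ for $a\le Cb$, and $a\lessapprox b$ for $a\le C(\log M)^Cb$, with $C$ as in Theorem 4. Every fixed power of $B$ is $o(R)$. From (1), uniformly on $\mathbb R^2$,

$$|\nabla\Phi-\mathrm{Id}|\lesssim B/R,\qquad|\nabla^{2+i}\Phi|\lesssim B^J\delta^{-i},\qquad|\nabla\Phi-\nabla\Phi_j|\lesssim B^JR^{-j-1} \tag{4}$$

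for fixed $i\ge0$ and $1\le j\le J$. For the last bound, the omitted terms of (1) contribute $O(B^JR^{-j-1})$, and the convolution contributes $O(B^J\delta)=O(B^JR^{-J-1})$.

We first estimate oscillatory integrals along suitable arcs. We then cut the zero set into such arcs, deduce a two-dimensional estimate, and apply Poisson summation.

#### Oscillatory integrals along arcs

Let $z(x)$, $x\in I$, be a smooth arc parametrized by length. Write $\tau=z'$ for its tangent, $\nu$ for a continuous unit normal and $\kappa$ for its curvature, so that $\tau'=\kappa\nu$. Call the arc *admissible* if $|I|\le1$, $\int_I|\kappa|\le1/10$, and one of the following holds throughout $I$:

1. $|\kappa|\ge B^{J+1}$;
2. $|\kappa-\kappa_0|\le A$ for some number $\kappa_0$ with $|\kappa_0|\le B^{J+1}$.

The constant $A\ge1$ does not depend on $M$ and is fixed in Lemma 5. Subarcs of admissible arcs are admissible. For a unit vector $\theta$, put $\varphi(x)=\theta\cdot\Phi(z(x))$.

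**Lemma 2.** *On an admissible arc of type 2, for every $\theta$ and every $y\ge\delta$,*

$$\big|\{x\in I:|\varphi'(x)|\le y\}\big|\lessapprox R^4y. \tag{5}$$

*Proof.* Let $\theta^\perp$ be a unit vector orthogonal to $\theta$, and put $e_j=(u_j\cdot\theta)(u_j\cdot\theta^\perp)^2$.

The directions $u_j$ are spaced by $\pi/(2J)$ modulo $\pi/2$. So, for all but at most one $j$, both $|u_j\cdot\theta|$ and $|u_j\cdot\theta^\perp|$ are at least $\sin\frac{\pi}{4J}$. Among these indices, the numbers $B^j|e_j|$ differ from one another by factors greater than three. Hence all but at most one of them also satisfy

$$\big||\kappa_0|-B^j|e_j|\big|\ge\tfrac12B^j|e_j|\gtrsim B^j. \tag{6}$$

Call $j$ *good* if it passes both tests. At most two indices are not good.

Let $S_j=\{x\in I:|\varphi'(x)|\le R^{-j}\}$, and let $n_j$ be the least number of subintervals of length at most $R^{-j}$ that cover $S_j$. Clearly $n_1\le2R$ and $n_{j+1}\le2Rn_j$. We claim that

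$$n_{j+1}\lessapprox n_j\qquad\text{for good }j. \tag{7}$$

Let $I'\subset I$ be an interval of length at most $R^{-j}$ that meets $S_j$. By (4), $\varphi'=\theta\cdot\tau+O(B/R)$. Also $|\tau'|\lesssim B^{J+1}$. Hence $|\theta\cdot\tau|\lessapprox1/R$ throughout $I'$. There are consequently signs $\sigma_1,\sigma_2$, constant on $I'$, such that

$$|\tau-\sigma_1\theta^\perp|\lessapprox1/R,\qquad|\theta\cdot\nu-\sigma_2|\lessapprox1/R. \tag{8}$$

Since $j$ is good, $R^ju_j\cdot z(x)$ is strictly monotone on $I'$. It varies there by at most one. So $I'$ splits into at most two intervals, in the interior of each of which $W''(R^ju_j\cdot z)$ equals a constant sign $\sigma_3$.

Consider the truncated phase $\varphi_j=\theta\cdot\Phi_j(z)$. Its derivative is the Lipschitz function

$$\varphi_j'=\theta\cdot\tau+\sum_{i\le j}B^iR^{-i}\,W'(R^iu_i\cdot z)\,(u_i\cdot\theta)(u_i\cdot\tau).$$

The $i$-th summand has Lipschitz constant at most $B^i+B^iR^{-i}\sup|\kappa|\lesssim B^i$. We use this bound for $i<j$ and differentiate the remaining two terms explicitly. By (8), almost everywhere on each of the two intervals,

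$$\varphi_j''=\sigma_2\kappa_0+\sigma_3B^je_j+O(B^{j-1}).$$

By (6), $\varphi_j''$ has constant sign and modulus at least one on each interval.

On $S_{j+1}$, (4) gives $|\varphi_j'|\lesssim B^JR^{-j-1}$. Thus $S_{j+1}\cap I'$ lies in at most two intervals of length $O(B^JR^{-j-1})$. Since $S_{j+1}\subset S_j$, this proves (7).

It follows that $n_j\lessapprox R^3$ for all $j\le J$. If $\delta\le y\le1/R$, choose $1\le j\le J$ with $R^{-j-1}\le y\le R^{-j}$. The set in (5) then has measure at most $n_jR^{-j}\lessapprox R^4y$. For $y>1/R$, the bound is trivial. ∎

**Lemma 3.** *On any admissible arc, let $a$ satisfy $|a|\lesssim1$ and $|a'|\lesssim1/\delta$. Then, for every $\theta$ and every $\omega\ge M$,*

$$\Big|\int_Ia\,e^{i\omega\varphi}\,dx\Big|\lessapprox R^4\delta .$$

*Proof.* Whenever (5) holds, summing over the $O(\log M)$ dyadic ranges of $|\varphi'|$ gives

$$\int_I\frac{\delta^2+\delta|\varphi'|}{\delta^2+\varphi'^2}\le\int_I\frac{2\delta}{\delta+|\varphi'|}\lessapprox R^4\delta. \tag{9}$$

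We check that every admissible arc satisfies both (5) and

$$\int_I\frac{\delta^2|\varphi''|}{\delta^2+\varphi'^2}\lessapprox R^4\delta . \tag{10}$$

Note that $\varphi''=\theta\cdot\nabla^2\Phi(\tau,\tau)+\kappa\,\theta\cdot(\nabla\Phi)\nu$. There are three cases.

- For type 2, (5) is Lemma 2. Also $|\varphi''|\lessapprox1$, so (10) follows from (9).
- For type 1 with $|\theta\cdot\tau|\ge1/2$ throughout, we have $|\varphi'|\ge1/3$ and $\int_I|\varphi''|\lessapprox1$. Both bounds follow.
- For any other arc of type 1, the tangent turns by at most $1/10$, so $|\theta\cdot\tau|\le3/5$ and $|\theta\cdot\nu|\ge4/5$ throughout. Then $|\varphi''|\ge B^{J+1}/2-CB^J\ge1$, so $\varphi'$ is monotone. The set in (5) has measure at most $2y$, and the integral in (10) is at most $\pi\delta$.

Now put $q(y)=y/(\delta^2+y^2)$, so that $|q|\le1/\delta$ and $|q'(y)|\le1/(\delta^2+y^2)$. We have

$$\int_Iae^{i\omega\varphi}=\int_I\frac{a\,\delta^2}{\delta^2+\varphi'^2}\,e^{i\omega\varphi}+\frac1{i\omega}\int_Ia\,q(\varphi')\,\big(e^{i\omega\varphi}\big)' .$$

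Integrate the last term by parts and use $1/\omega\le\delta^2$. The boundary terms are $O(\delta)$, and all remaining integrals are bounded by (9) and (10). ∎

#### Decomposition of the zero set

Let $p=4$ under C.1 and $p=2$ under C.2. There is a bounded extension operator from $C^p(D)$ to $C^p(\mathbb R^2)$ (Stein, 1970, Chapter VI). Using it and a cutoff, extend $f$ so that $\|f\|_{C^p}\lesssim1$ and $f=1$ outside $[-1,2]^2$.

Put $g=f_\rho$. This function is smooth, equals one outside $[-2,3]^2$, and satisfies

$$\|g\|_{C^p}\lesssim1,\qquad|\nabla^{2+i}g|\lesssim\rho^{-i},\qquad|g-f|\lesssim\rho^2,\qquad|\nabla(g-f)|\lesssim\rho . \tag{11}$$

Under C.2, it follows that $|g|+|\nabla g|\gtrsim1$ on a neighbourhood $U$ of $D$ whose width does not depend on $M$ or $f$. Integrals over curves below are with respect to length.

**Lemma 4.** *Let $\Gamma^c=\{g=c,\ \nabla g\ne0\}$. For every $c$ and every $1\le m\le p-1$,*

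$$\int_{\Gamma^c}|\nabla^mg|\lesssim1 .$$

*Proof.* Project $\Gamma^c$ along a unit vector $\theta$. By the area formula, $\int_{\Gamma^c}|\theta\cdot\nu|\,|\partial_\theta^mg|$ is the integral, over lines parallel to $\theta$, of the sum of $|\partial^m_\theta g|$ at their intersections with $\Gamma^c$. Lemma 1 applied to $g-c$ on each line bounds this by a constant.

Now average over $\theta$. The expression $\int_{S^1}|\theta\cdot\nu|\,|Q(\theta)|\,d\theta$ is a norm on homogeneous polynomials $Q$ of degree $m$. By finite dimensionality and rotation invariance, it dominates the coefficient norm uniformly in $\nu$. ∎

Write $\Gamma=\Gamma^0$ and $G=|\nabla g|$. Under C.2 we have $G\gtrsim1$ on $\Gamma\cap U$, so Lemma 4 gives

$$\operatorname{length}(\Gamma\cap U)\lesssim1 . \tag{12}$$

Under C.1 there is no such bound. The next lemma compensates by weighting each arc with the size of the gradient.

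**Lemma 5.** *Suppose that zero is a regular value of $g$. Then $\Gamma\cap D$ is covered by finitely many non-overlapping admissible arcs $\Gamma_i\subset\Gamma$ such that*

$$\int_{\Gamma_i}|G'|\le\max_{\Gamma_i}G,\qquad\sum_i\max_{\Gamma_i}G\lessapprox1 .$$

*Proof.* The set $\Gamma$ is a finite union of smooth closed curves. Take $\nu=\nabla g/G$. Differentiating $G$ once, and the identity $\nabla g\cdot\tau=0$ twice, along $\Gamma$ gives

$$G'=\nabla^2g(\tau,\nu),\qquad\kappa G=-\nabla^2g(\tau,\tau),\qquad\kappa'G=-\nabla^3g(\tau,\tau,\tau)-3\kappa G' . \tag{13}$$

Assume C.1, and define a measure on $\Gamma$ by

$$d\mu=\Big(1+\frac{|G'|}{G}+|\kappa|+|\kappa'|\,\mathbf 1\{|\kappa|\le B^{J+1}+1\}\Big)dx .$$

By (13) and Lemma 4, $\int_\Gamma G\,d\mu\lessapprox1$. Each closed curve has $\int|\kappa|\ge2\pi$. It can therefore be cut into arcs of $\mu$-measure between $c_1/2$ and $c_1$, where $c_1=1/10$.

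On each arc, $\int|G'|\le c_1\max G$ and $\max G\le e^{c_1}\min G$. Hence $\max_{\Gamma_i}G\lesssim\int_{\Gamma_i}G\,d\mu$, and the bound on the sum follows.

If $|\kappa|\le B^{J+1}$ at some point of an arc, the last term of $\mu$ forces $\kappa$ to stay within $1/10$ of its value at that point. The arc is then of type 2. Otherwise it is of type 1.

Under C.2, omit the last term of $\mu$ and take $c_1\le1/10$ smaller than the width of $U$. Keep only the arcs that meet $D$. They lie in $U$, where (13) gives $|G'|/G\lesssim1$ and $|\kappa|\le A$ for a constant $A$. So they are of type 2 with $\kappa_0=0$. By (12), the integral of $G\,d\mu$ over these arcs is bounded, and the argument ends as before. ∎

#### The two-dimensional estimate

**Lemma 6.** *For every unit vector $\theta$ and every $\omega\ge M$,*

$$\Big|\int\chi\,|g|\,e^{i\omega\theta\cdot\Phi}\,dz\Big|\lessapprox R^4\delta\,\omega^{-2}.$$

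*Proof.* We may assume that zero is a regular value of $g$. Otherwise, use Sard's theorem to replace $g$ by $g-c$ for small regular values $c$, and let $c\to0$. All bounds below are uniform in small $c$.

Write $\partial=\theta\cdot\nabla$, $b=1/\partial(\theta\cdot\Phi)$ and $Tv=\partial(bv)$. For a compactly supported distribution $v$, let $[v]=|\langle v,e^{i\omega\theta\cdot\Phi}\rangle|$. Integration by parts gives

$$[v]=\omega^{-1}[Tv]\le\delta^2[Tv]. \tag{14}$$

It therefore suffices to prove $[T^2(\chi|g|)]\lessapprox R^4\delta$. By the product rule,

$$T^2(\chi|g|)=a_0\,\partial^2|g|+a_1\,\partial|g|+a_2|g|,$$

where $a_0=b^2\chi$, $a_1=bT\chi+T(b\chi)$ and $a_2=T^2\chi$. If $\ell_\Gamma$ denotes length measure on $\Gamma$, then

$$\partial^2|g|=2G\,(\theta\cdot\nu)^2\,\ell_\Gamma+\operatorname{sign}(g)\,\partial^2g. \tag{15}$$

By Lemma 4, this measure has bounded total mass. The functions $|g|$ and $\partial|g|$ are bounded.

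*The terms with $a_1$ and $a_2$.* By (4), $|b|\lesssim1$ and $|\nabla^ib|\lesssim B^J\delta^{1-i}$ for $i\ge1$. The derivatives of $\chi$ are supported on a set of area $O(\delta)$. So any product of $\chi$ and copies of $b$, carrying $r\ge1$ derivatives in total, has sup norm $\lesssim\delta^{-r}$ and $L^1$ norm $\lessapprox\delta^{1-r}$.

It follows that $T(a_1\partial|g|)$ has total mass $\lessapprox\delta^{-1}$, and that $T^2(a_2|g|)$ has total mass $\lessapprox\delta^{-3}$. Applying (14) once and twice respectively gives

$$[a_1\partial|g|]+[a_2|g|]\lessapprox\delta .$$

*The absolutely continuous part of (15).* Put $v=a_0\partial^2g$. For any smooth $v$,

$$T\big(\operatorname{sign}(g)v\big)=\operatorname{sign}(g)\,Tv+2bv\,(\theta\cdot\nu)\,\ell_\Gamma . \tag{16}$$

Under C.1, we have $|Tv|\lesssim\delta^{-1}$, and $\int_\Gamma|v|\lesssim1$ by Lemma 4. So (14) gives $[\operatorname{sign}(g)v]\lesssim\delta$.

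Under C.2, (11) and $\rho\le\delta$ give $|T^iv|\lesssim\rho^{-i}$. Apply (14) and (16) three times, using (12) for the curve terms. This gives

$$[\operatorname{sign}(g)v]\lesssim\sum_{i=0}^2\omega^{-i-1}\rho^{-i}+(\omega\rho)^{-3}\lesssim\delta,$$

because $\omega\rho\ge M^{1/6}$.

*The singular part of (15).* The function $a_0$ is supported in $D$, so only the arcs of Lemma 5 contribute. On $\Gamma_i$, both the supremum and the total variation of $G(\theta\cdot\nu)^2$ are $\lesssim\max_{\Gamma_i}G$. Integrating by parts against a primitive of $a_0e^{i\omega\varphi}$ gives

$$\Big|\int_{\Gamma_i}G(\theta\cdot\nu)^2a_0e^{i\omega\varphi}\Big|\lesssim\max_{\Gamma_i}G\cdot\sup_{\Gamma'\subset\Gamma_i}\Big|\int_{\Gamma'}a_0e^{i\omega\varphi}\Big|,$$

where the supremum is over subarcs. Since $|a_0|\lesssim1$ and $|\nabla a_0|\lesssim1/\delta$, Lemma 3 shows that this supremum is $\lessapprox R^4\delta$. Summing over $i$ with Lemma 5 completes the proof. ∎

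#### End of the proof

*The interior sum.* Let $H=(\chi|g|/\det\nabla\Phi)\circ\Phi^{-1}$. The first sum in (2) equals $M^{-2}\sum_lH(l/M)$. The function $H$ is supported in a fixed square and has Lipschitz constant $\lesssim1/\delta$. Its Fourier transform is

$$\widehat H(\xi)=\int\chi|g|\,e^{-2\pi i\xi\cdot\Phi}\,dz .$$

Replacing $H$ by $H*\eta_{M^{-3}}$ changes the sum by $O(M^{-3}/\delta)=O(M^{-5/2})$. Apply Poisson summation to the smoothed function, and use Lemma 6 with $\omega=2\pi M|l|$ and $\theta=-l/|l|$. Since $\widehat\eta$ decays rapidly,

$$\Big|M^{-2}\sum_lH(l/M)-\int\chi|g|\Big|\lessapprox M^{-5/2}+R^4\delta M^{-2}\sum_{l\ne0}\frac{|\widehat\eta(l/M^2)|}{|l|^2}\lessapprox R^4M^{-5/2}. \tag{17}$$

*Removing the local average.* We claim that

$$\Big|\int\chi\,(|f|-|g|)\Big|\lesssim\rho^3=M^{-5/2}. \tag{18}$$

Under C.1, the moment conditions on $K$ give $|f-g|\lesssim\rho^3$, which proves (18).

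Under C.2, we use

$$\big||f|-|g|-\operatorname{sign}(g)(f-g)\big|\le2|f-g|\,\mathbf 1\{|g|\le|f-g|\}.$$

On $D\cap\{|g|\le C\rho^2\}$ we have $G\gtrsim1$. By the coarea formula and Lemma 4, the area of this set is

$$\lesssim\int_{\{|g|\le C\rho^2\}}G^2=\int_{-C\rho^2}^{C\rho^2}\Big(\int_{\Gamma^c}G\Big)dc\lesssim\rho^2 .$$

The remainder therefore contributes $O(\rho^4)$ to (18).

For the linear term, let $F_1$ be a primitive of $f$ in $s$, and let $F_2$ be a primitive of $K_\rho*_sf$ in $t$. Put $Q_1=F_1-K_\rho*_sF_1$ and $Q_2=F_2-K_\rho*_tF_2$. Then $f-g=\partial_sQ_1+\partial_tQ_2$. Since $\partial_s^3F_1$ and $\partial_t^3F_2$ are bounded, the moment conditions give $|Q_1|+|Q_2|\lesssim\rho^3$.

The function $\chi\operatorname{sign}(g)$ has total variation at most $\|\nabla\chi\|_1+2\operatorname{length}(\Gamma\cap D)\lesssim1$. One integration by parts now gives $\big|\int\chi\operatorname{sign}(g)(f-g)\big|\lesssim\rho^3$, and (18) follows.

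*The boundary sum.* The second sum in (2) equals $\int_D(1-\chi)V_sV_t|f|$, where the Schoenberg operators have order two and mesh width at most $M^{-5/4}$. By (3), it differs from $\int_D(1-\chi)|f|$ by $O(M^{-5/2})$.

Adding this error to (17) and (18) gives

$$\big|P_W(f)-\|f\|_1\big|\lessapprox R^4M^{-5/2}=M^{-5/2+2/(J+1)}.\qquad∎$$

## References

Beck, J. (1988). On the discrepancy of convex plane sets. *Monatshefte für Mathematik* 105, 91–106.

Bernardi, M., Canale, A., Stefanucci, M. (2021). Locally sparse function on function regression. arXiv:2109.13042.

Bourgain, J., Lindenstrauss, J. (1988). Distribution of points on spheres and approximation by zonotopes. *Israel Journal of Mathematics* 64, 25–31.

Bourgain, J., Lindenstrauss, J., Milman, V. (1989). Approximation of zonoids by zonotopes. *Acta Mathematica* 162, 73–141.

Catellier, R., Gubinelli, M. (2016). Averaging along irregular curves and regularisation of ODEs. *Stochastic Processes and their Applications* 126, 2323–2366.

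Centofanti, F., Fontana, M., Lepore, A., Vantini, S. (2022). Smooth LASSO estimator for the function-on-function linear regression model. *Computational Statistics & Data Analysis* 176, 107556. arXiv:2007.00529.

James, G. M., Wang, J., Zhu, J. (2009). Functional linear regression that's interpretable. *Annals of Statistics* 37, 2083–2108.

Kahane, J.-P., Katznelson, Y. (2009). Restrictions of continuous functions. *Israel Journal of Mathematics* 174, 269–284.

Kosov, E. D., Temlyakov, V. N. (2023). Bounds for the sampling discretization error and their applications to the universal sampling discretization. arXiv:2312.05670.

Lin, Z., Cao, J., Wang, L., Wang, H. (2017). Locally sparse estimator for functional linear regression models. *Journal of Computational and Graphical Statistics* 26, 306–318.

Matoušek, J. (1996). Improved upper bounds for approximation by zonotopes. *Acta Mathematica* 177, 55–73.

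Schumaker, L. L. (2007). *Spline Functions: Basic Theory*, 3rd ed. Cambridge University Press.

Siegel, J. W. (2023). Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285.

Stein, E. M. (1970). *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press.

Temlyakov, V. N. (2018). Sampling discretization error for function classes. arXiv:1812.08100.

Zhou, J., Wang, N.-Y., Wang, N. (2013). Functional linear model with zero-value coefficient function at sub-regions. *Statistica Sinica* 23, 25–50.
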